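# Optimal Synthesis for Bounded-Parameter MDPs with Omega-Regular Objectives Reduces to Qualitative Synthesis in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns policies that maximize the worst-case probability of an ω-regular property in a finite Bounded-parameter Markov Decision Process (BMDP). Dutreix, Huh and Coogan proposed to split this task into one qualitative search, for the states that can be won with probability one, and one reachability problem. That split can lose optimality when transition intervals contain zero. We give a decomposition that is exact for every BMDP, and extend it to polytopic uncertainty and, for the computation of values, to all prefix-independent Borel objectives. First, we show that for rational data the exact values can be computed in polynomial time with qualitative searches as a subroutine. The reduction builds a contraction from these searches and applies the recent polynomial-time algorithm for maximum-norm contractions. For a BMDP of bit length $L$ with $k$ Rabin pairs, it yields an optimal memoryless policy in time $(k!)^{1+o(1)}L^{O(1)}$. Next, we determine the number of searches required, up to logarithmic factors. With $n$ states and at most $a$ actions per state, a second algorithm, which takes exponential time, needs only $O(n\log(na))$ searches regardless of the transition bounds. Any deterministic algorithm that accesses the objective only through such searches needs $\Omega(n/\log n)$ of them in the worst case.

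## 1. Introduction

BMDPs [2] serve as finite abstractions of switched stochastic systems. Each cell of a partition becomes a state, and the variation of the dynamics within a cell becomes an interval of transition probabilities. A controller is then designed against the worst resolution of these intervals.

For ω-regular specifications, Dutreix, Huh and Coogan [1] work in the product of the BMDP with a Deterministic Rabin Automaton (DRA). Their main theorem [1, Theorem 1] states that an optimal policy is obtained in two steps. One computes the *greatest permanent winning component*, from which acceptance can be enforced almost surely, and then maximizes the worst-case probability of reaching it. This is attractive because the acceptance condition is handled entirely by a graph search. However, as Bahmani et al. [4, Example 1] observe, reaching the almost-sure region is in general the wrong objective when transitions can be switched off. The search in [1] also takes exponential time.

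Exact methods are known. A BMDP can be expanded into an exponentially larger stochastic game [3]. For parity objectives and polytopic uncertainty, Asadi et al. [6] combine the qualitative algorithms of [5] with policy iteration, with a bound of $a^n$ iterations. For explicit games with prefix-independent objectives, Gimbert and Horn [7] compute values with a qualitative subroutine, which may be called exponentially often.

Recently, fixed points of maximum-norm contractions were shown to be approximable in polynomial time, by a method of OpenAI presented by Fearnley [8]. This settles games that reduce efficiently to discounted games, such as explicit stochastic parity games [9]; see [10] for concurrent games. For Rabin objectives, that route first multiplies the state space by about $k!$ and then runs the numerical solver on the enlarged model. It gives no reduction for general objectives.

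We show that the separation sought in [1], between a qualitative search and a numerical procedure that never sees the objective, can be made exact at polynomial cost. The contributions are as follows.

- We prove a maximum principle: one search, in a BMDP derived from a guess $x$ of the value vector, gives the sign of the error wherever the error is largest. At the correct guess, for Rabin objectives, it returns an optimal policy (Theorem 1).
- We reduce exact value computation to qualitative searches in polynomial time, for rational polytopic uncertainty and every prefix-independent Borel objective (Theorem 2).
- We solve rational BMDPs with $k$ Rabin pairs in time $(k!)^{1+o(1)}L^{O(1)}$ (Corollary 1). This matches the dependence on $k$ obtained in [16] for games without probabilities.
- We show that $O(n\log(na))$ searches suffice for BMDPs if running time is disregarded (Theorem 3), and that deterministic black-box algorithms need $\Omega(n/\log n)$ (Theorem 4).

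Several ingredients are borrowed. Restricting a game to value-preserving moves is standard [6, 7, 11], and Lemma 1 and Theorem 1(c) adapt arguments of that kind. Enclosing a fixed point between a subsolution and a supersolution is classical, and is used for games in [19]. Halving a candidate set at a central point comes from query algorithms for contractions [12, 13]. The contraction algorithm [8] is used as a black box.

Section 2 fixes notation and Section 3 states the problem. Section 4 develops the decomposition, and Section 5 counts searches. Section 6 works through an example and Section 7 concludes.

## 2. Preliminaries

A *polytopic MDP* $\mathcal B$ has a set $Q$ of $n$ states, finite nonempty action sets $A(q)$, and nonempty polytopes $P(q,a)$ of distributions on $Q$. It is a *BMDP* if every polytope has the form
$$P(q,a)=\Big\{p:\ \check T(q,a,t)\le p(t)\le \hat T(q,a,t)\ \text{ for all } t,\quad \textstyle\sum_t p(t)=1\Big\}.$$
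It is *rational* if the polytopes are given by rational linear inequalities, in which case $L$ denotes the input length. The norm $\|\cdot\|$ is the maximum norm, and vector inequalities are entrywise.

An *objective* is a Borel set $\Omega\subseteq Q^\omega$ that is *prefix-independent*: adding or deleting a finite prefix does not affect membership. The *Rabin objective* with pairs $(E_i,F_i)$, $1\le i\le k$, consists of the paths that, for some $i$, visit $F_i$ infinitely often and $E_i$ finitely often.

In a *step* $(s,a,p)$, the controller chooses $a\in A(s)$, the adversary chooses a vertex $p$ of $P(s,a)$, and the next state is drawn from $p$. Both players see the history and may randomize. This is a finite turn-based stochastic game, with *value vector*
$$v(q)=\sup_\mu\inf_\nu\ \Pr\nolimits_q^{\mu,\nu}(\Omega).$$
A policy is *memoryless* if it chooses one fixed action at each state.

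**Fact 1** ([7, 11, 14]). *The game is determined, and both players have deterministic optimal strategies from every state. For a Rabin objective, one memoryless policy is optimal from all states.*

For Rabin objectives, $v$ is therefore the optimal lower bound probability of [1], where the adversary may choose any point of $P(s,a)$ and the policy sees only states. Indeed, every such point is a mixture of vertices, and a memoryless policy needs no further observations.

**Fact 2** ([8, Theorem 4.1]). *Let $g:[0,1]^n\to[0,1]^n$ be a $\lambda$-contraction in the maximum norm, given by an evaluation oracle, and let $\lambda<1$ and $\delta>0$ be rational. A point $x$ with $\|g(x)-x\|\le\delta$ can be found with time and number of evaluations polynomial in $n$ and the bit lengths of $\lambda$ and $\delta$.*

We also use two properties of finite MDPs [18, Section 10.6]. Almost surely, the state-action pairs used infinitely often form an end component. Conversely, a player can remain in any end component and visit all its states infinitely often almost surely.

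## 3. Problem Formulation

In the setting of [1], $\mathcal B$ is the product of an abstraction with a DRA for the specification, or for its complement when the aim is minimization. Thus the following problem contains [1, Subproblem 1.1].

**Problem 1:** *Given $\mathcal B$ and $\Omega$, compute $v$ and, if $\Omega$ is a Rabin objective, a memoryless policy that is optimal from all states.*

**Definition 1 (Restriction).** A *restriction* $\mathcal R$ of $\mathcal B$ declares some states winning and some other states losing. At each remaining state it retains a nonempty set of actions, and for each retained action a nonempty subpolytope. A play that meets a declared state stops with the declared outcome. An infinite play is won if it lies in $\Omega$.

**Definition 2 (Component Search).** The *greatest permanent winning component* $WC(\mathcal R)$ is the set of states from which some policy wins with probability one against every adversary. A *component search* returns this set. For a Rabin objective it also returns a memoryless policy that wins almost surely from every state of the set.

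Our algorithms only restrict polytopes to faces. A face of an interval polytope is again an interval polytope, and declared states can be redirected to two new absorbing states. For a BMDP with Rabin pairs, our searches are thus instances of the qualitative problem of [1].

The next example, a variant of [4, Example 1], shows that one search followed by reachability can lose almost all of the value.

**Example 1.** Let $0<\epsilon<1/2$. The states are $q_0,q_1,q_2$ and two absorbing states $\top,\bot$. The objective is not to end in $\bot$.

- At $q_0$, action $\alpha$ leads to $q_1$. Action $\beta$ leads to $\top$ with probability $\epsilon$ and to $\bot$ otherwise.
- State $q_1$ has a self-loop with interval $[1/2,1]$ and a transition to $q_2$ with interval $[0,1/2]$.
- State $q_2$ leads to $\top$ with probability $1-\epsilon$ and to $\bot$ otherwise.

Here $WC(\mathcal B)=\{\top\}$. The worst-case probability of reaching it from $q_0$ is $0$ under $\alpha$ and $\epsilon$ under $\beta$. The rule of [1, Theorem 1] therefore selects $\beta$ and achieves $\epsilon$, whereas $\alpha$ achieves $1-\epsilon$.

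This leaves two questions.

**Subproblem 1.1:** *Solve Problem 1 in polynomial time, accessing $\Omega$ only through component searches.*

**Subproblem 1.2:** *Determine how many component searches are needed when running time is unrestricted.*

## 4. CONTROLLER SYNTHESIS FROM COMPONENT SEARCHES

### 4.1 A MAXIMUM PRINCIPLE

Call a step $(s,a,p)$ *neutral* if $p\cdot v=v(s)$. A history or play is neutral if all its steps are. Throughout, $\mu^*$ and $\nu^*$ are deterministic optimal strategies of the controller and the adversary from the initial state under consideration.

**Lemma 1.**

*(a) After a neutral history consistent with $\mu^*$ and ending in $s$, the action $a$ chosen by $\mu^*$ satisfies $p\cdot v\ge v(s)$ for all $p\in P(s,a)$. Under $\mu^*$ and any adversary, almost every neutral play on which $v$ stays positive lies in $\Omega$.*

*(b) After a neutral history consistent with $\nu^*$ and ending in $s$, the answer $p$ of $\nu^*$ to any action satisfies $p\cdot v\le v(s)$. Under $\nu^*$ and any policy, almost every neutral play on which $v$ stays below $1$ lies outside $\Omega$.*

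*Proof.* We show by induction that the continuation of $\mu^*$ after such a history is optimal from $s$. Suppose it is, and that it chooses $a$. Fix a vertex $p$ of $P(s,a)$, and let $w(t)\le v(t)$ be the probability guaranteed by the continuation after $p$ is chosen and $t$ is drawn. Prefix-independence gives
$$v(s)\le p\cdot w\le p\cdot v.$$
This proves the inequality in (a). If the step is neutral, then $w=v$ on the support of $p$, which completes the induction.

Consequently, along a neutral play on which $v$ stays positive, the conditional probability of $\Omega$ never falls below the least positive entry of $v$. By Lévy's zero-one law, it converges almost surely to the indicator of $\Omega$. This proves (a).

For (b), let $w(t)\ge v(t)$ be the best probability achievable against the continuation of $\nu^*$. Then $v(s)\ge p\cdot w\ge p\cdot v$, and the same argument applies. ∎

For $x\in\mathbb R^Q$, put
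$$B_ax(q)=\min_{p\in P(q,a)}p\cdot x,\qquad Bx(q)=\max_{a\in A(q)}B_ax(q).$$
Lemma 1 gives $Bv=v$. This equation does not involve $\Omega$, and it has many solutions. The following restriction supplies the missing information.

**Definition 3 (Tight Restriction).** For $x\in[0,1]^Q$, the restriction $\mathcal B_x$ declares $q$ winning if $x(q)=0$ or $Bx(q)>x(q)$, and losing if $Bx(q)<x(q)$. At any other state it retains the actions with $B_ax(q)=x(q)$, together with the faces $\{p\in P(q,a):p\cdot x=x(q)\}$. We write $W(x)=WC(\mathcal B_x)$.

**Theorem 1.** *Let $\mathcal B$ be a polytopic MDP with a prefix-independent Borel objective.*

*(a) For every $x\in[0,1]^Q$, the set $W(x)$ contains every state at which $v-x$ attains a positive maximum, and no state at which $v-x$ attains a negative minimum.*

*(b) The value $v$ is the greatest $x\in[0,1]^Q$ with $W(x)=Q$.*

*(c) For a Rabin objective, any memoryless policy that wins $\mathcal B_v$ almost surely from all states, extended arbitrarily to $\{v=0\}$, is optimal in $\mathcal B$ from all states.*

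*Proof.* (a) Suppose $d=\max(v-x)>0$, and let $M$ be the set of maximizers. Play $\mu^*$ from a state of $M$. Assume that the history so far is neutral and ends in a state $s\in M$ that is not declared winning. Let $a$ be the chosen action, and let $p$ attain $B_ax(s)$. Then
$$x(s)+d=v(s)\le p\cdot v\le p\cdot x+d\le Bx(s)+d\le x(s)+d .$$
All these inequalities are equalities. Hence $s$ is not declared losing, $a$ is retained, and every retained $p$ is neutral and supported in $M$. The play in $\mathcal B_x$ therefore either stops at a winning state or remains neutral and in $M$ forever. Since $v\ge d$ on $M$, Lemma 1(a) gives $M\subseteq W(x)$.

Now suppose $d=\max(x-v)>0$, with set of maximizers $M$, and let the adversary play $\nu^*$ from a state of $M$. After a neutral history ending in $s\in M$, its answer $p$ to any action $a$ satisfies
$$B_ax(s)\le p\cdot x\le p\cdot v+d\le v(s)+d=x(s).$$
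Since also $x(s)>0$, the state $s$ is not declared winning. If $s$ is undeclared and $a$ is retained, equality holds throughout. Then $p$ is retained, neutral and supported in $M$. Since $v\le1-d$ on $M$, Lemma 1(b) shows that the controller loses almost surely.

(b) If $W(x)=Q$, then $x\le v$ by (a). In $\mathcal B_v$, the only declared states are those with $v=0$, and they are winning. All steps in $\mathcal B_v$ are neutral. By Lemma 1(a), $\mu^*$ uses only retained actions and wins almost surely. Thus $W(v)=Q$.

(c) Fix such a policy in $\mathcal B$. The adversary then controls a finite MDP whose actions are vertices, and every available step satisfies $p\cdot v\ge v(s)$. Hence $v(q_t)$ is a bounded submartingale.

In an end component, the states maximizing $v$ form a closed set. So $v$ is constant on the component and all its steps are neutral. If this constant is positive, the component is also an end component of $\mathcal B_v$ under the policy, and its state set must therefore be accepting. Against every adversary,
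$$\Pr\nolimits_q(\Omega)\ge\Pr\nolimits_q\big(\lim_t v(q_t)>0\big)\ge\mathbb E_q\big[\lim_t v(q_t)\big]\ge v(q).\qquad∎$$

Next, we confine $v$ to a finite set that does not depend on the objective. Let $d(q)$ be the total number of vertices of the polytopes at $q$.

**Lemma 2.** *There is a set $\mathcal C\subseteq[0,1]^Q$, determined by $\mathcal B$, that contains the value vector of every objective and satisfies $|\mathcal C|\le\prod_q(2+d(q))$. For a BMDP, it can be chosen so that also $|\mathcal C|\le n!\prod_q(2+|A(q)|)$.*

*If $\mathcal B$ is rational, one can compute in polynomial time an integer $\Delta\ge2$ such that the entries of $v$ have a common denominator at most $\Delta$, and every positive entry of a vertex is at least $1/\Delta$.*

*Proof.* Let $Z=\{q:v(q)\in\{0,1\}\}$. Draw an edge $s\to t$ if some $a$ and $p\in P(s,a)$ satisfy $B_av(s)=p\cdot v=v(s)$ and $p(t)>0$. By Lemma 1, the play of $\mu^*$ against $\nu^*$ is neutral and follows these edges. If $Z$ were unreachable from its initial state, this play would almost surely lie both in and outside $\Omega$. Hence every state $s$ has a finite distance $D(s)$ to $Z$.

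For each $s\notin Z$, choose an action $a_s$ and a vertex $p_s$ of $P(s,a_s)$ that witness an edge decreasing $D$. The resulting Markov chain reaches $Z$ almost surely. So $v$ is the unique solution of the equations $v(s)=p_s\cdot v$, $s\notin Z$, with its given values on $Z$.

Let $\mathcal C$ consist of the solutions obtained by assigning $0$, $1$ or a vertex to each state, in such a way that the chain almost surely reaches the states assigned $0$ or $1$. This gives the first bound. Vertices of rational polytopes have polynomial bit length [20], so Cramer's rule gives $\Delta$.

In a BMDP, an ordering of $Q$ defines a *greedy vertex* of each polytope: start at the lower bounds, and raise the entries in order to their upper bounds until the mass is one. This vertex minimizes $p\cdot w$ for every $w$ that is nondecreasing along the ordering [2].

Order the states by $v$, breaking ties by $D$. For $s\notin Z$ and small $\tau>0$, both $v$ and $v+\tau\mathbf 1_{\{D\ge D(s)\}}$ are nondecreasing. The greedy vertex of $P(s,a_s)$ minimizes both. It is therefore neutral, and it puts at least as much mass on $\{D<D(s)\}$ as $p_s$ does. It can replace $p_s$, so one ordering and one choice from $A(q)\sqcup\{0,1\}$ per state determine $v$. ∎

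### 4.2 POLYNOMIAL-TIME SYNTHESIS

The set $W(x)$ depends on the objective only through exact ties, and varies discontinuously with $x$. To obtain a contraction, we widen the ties to a band. Let $\mathcal B$ be rational and set
$$\eta=\frac1{8\Delta^5}.$$

**Definition 4 (Level Restriction).** Let $x\in\mathbb R^Q$ and $r\in\mathbb R$. An action $a$ is *admissible* at $s$ if $B_ax(s)\ge r-\eta$. Put
$$H=\{t:x(t)>r+\eta\},\qquad P'(s,a)=\{p\in P(s,a):p(H)=0\}.$$
The restriction $\mathcal B_{x,r}$ declares $s$ losing if it has no admissible action, and winning if $P'(s,a)$ is empty for some admissible $a$. At any other state it retains the admissible actions with the faces $P'(s,a)$. The *level operator* is
$$\Phi(x)(q)=\sup\{r:\ q\in WC(\mathcal B_{x,r})\}.$$

**Lemma 3.** *The operator $\Phi$ is finite-valued and monotone, and $\Phi(x+c\mathbf 1)=\Phi(x)+c\mathbf 1$ for all real $c$. In particular, it is nonexpansive. For rational $x$, it can be evaluated exactly in polynomial time with at most $n+\sum_q|A(q)|$ searches.*

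*Proof.* Increasing $x$ with $r$ fixed enlarges the sets of admissible actions and shrinks the faces $P'$. Declared winning states remain so, and no new state is declared losing. An almost surely winning policy therefore remains almost surely winning.

Moreover, $\mathcal B_{x+c\mathbf 1,r+c}=\mathcal B_{x,r}$. It follows that $WC(\mathcal B_{x,r})$ decreases with $r$, and that $\Phi$ is monotone and commutes with adding constants. These two properties imply nonexpansiveness.

As $r$ varies, the restriction changes only at the numbers $B_ax(s)+\eta$ and $x(t)-\eta$, which can be computed by linear programming. Below all of them, every state is declared winning. Above all of them, every state is declared losing. Hence each $\Phi(x)(q)$ is one of these numbers, and one search between each consecutive pair identifies it. ∎

The key step is that $\Phi$ moves $v$ strictly upward, and a slight concave distortion of $v$ strictly downward. Put
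$$\varphi(u)=u+\frac{u(1-u)}{2\Delta^2},\qquad z(q)=\varphi(v(q)).$$
The function $\varphi$ is strictly increasing on $[0,1]$, and $0\le z-v\le 1/(8\Delta^2)$.

**Lemma 4.** *If $v(q)>0$, then $\Phi(v)(q)\ge v(q)+\eta$. If $v(q)<1$, then $\Phi(z)(q)\le z(q)-\eta$.*

*Proof.* Write $c=v(q)$ and $C=\{v=c\}$. Distinct entries of $v$ differ by at least $1/\Delta>2\eta$.

Suppose $c>0$ and consider $\mathcal B_{v,c+\eta}$, in which $H=\{v>c\}$. Play $\mu^*$ from $q$. After a neutral history ending in $s\in C$, the chosen action $a$ has $B_av(s)\ge c$, so it is admissible. Every $p\in P'(s,a)$ is supported in $\{v\le c\}$ and satisfies $p\cdot v\ge c$. It is therefore supported in $C$ and neutral. The play either stops at a winning state or stays neutral and in $C$. By Lemma 1(a), $q\in WC(\mathcal B_{v,c+\eta})$.

Suppose $c<1$ and consider $\mathcal B_{z,\varphi(c)-\eta}$, in which again $H=\{v>c\}$. Let the adversary play $\nu^*$ from $q$. After a neutral history ending in $s\in C$, let $a$ be admissible, so that $B_az(s)\ge\varphi(c)-2\eta$. The answer of $\nu^*$ is a vertex $p$ with $p\cdot v\le c$, and
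$$p\cdot z=\varphi(c)+\varphi'(c)\,(p\cdot v-c)-\frac1{2\Delta^2}\sum_tp(t)\,(v(t)-c)^2 .$$
If $p$ had mass outside $C$, the sum would be at least $\Delta^{-3}$. This would give $p\cdot z\le\varphi(c)-4\eta$, contradicting admissibility.

So $p$ is supported in $C$, is neutral, and belongs to $P'(s,a)$. As this holds for every admissible $a$, the state $s$ is not declared winning. By Lemma 1(b), the controller loses almost surely from $q$. Since $WC(\mathcal B_{z,r})$ decreases with $r$, the second inequality follows. ∎

Let $\bar\Phi$ denote $\Phi$ with its entries clipped to $[0,1]$.

**Algorithm 1: Synthesis in Polynomial Time**

1. Compute $\Delta$ and $\eta$.
2. Apply Fact 2 to $g=(1-\eta/4)\bar\Phi$ with $\delta=\eta/4$, evaluating $g$ by Lemma 3. Let $x$ be the result.
3. Round each $x(q)$ to the nearest fraction with denominator at most $\Delta$, and return the resulting vector $y$.
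4. For a Rabin objective, also return the policy found by a search in $\mathcal B_y$.

**Theorem 2.** *For every rational polytopic MDP and every prefix-independent Borel objective, Algorithm 1 solves Problem 1 exactly. It uses $L^{O(1)}$ component searches and $L^{O(1)}$ additional time. The polynomials do not depend on the objective.*

*Proof.* By Lemma 3, $g$ is a $(1-\eta/4)$-contraction of $[0,1]^Q$. Since $\eta$ has polynomial bit length, Step 2 obeys the stated bounds. Its output satisfies
$$\|\bar\Phi(x)-x\|\le\eta/2.\tag{1}$$

Suppose $d=\max(v-x)>\eta$, attained at $q$. Then $v(q)>0$ and $x\ge v-d\mathbf 1$. Lemmas 3 and 4 give
$$\Phi(x)(q)\ge v(q)+\eta-d=x(q)+\eta.$$
Since $x(q)+\eta<v(q)\le1$, this bound survives clipping and contradicts (1).

Suppose instead $d=\max(x-z)>\eta$, attained at $q$. Then $v(q)\le z(q)<1$ and $x\le z+d\mathbf 1$, so
$$\Phi(x)(q)\le z(q)-\eta+d=x(q)-\eta.$$
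Since $x(q)-\eta>0$, this also contradicts (1).

Thus $v-\eta\mathbf 1\le x\le z+\eta\mathbf 1$, and $\|x-v\|\le1/(4\Delta^2)$. Distinct fractions with denominators at most $\Delta$ differ by at least $1/\Delta^2$. Step 3 therefore returns $v$, and it runs in polynomial time by continued fractions [20]. Step 4 is correct by Theorem 1(b) and (c). ∎

Turn-based stochastic games are BMDPs: an adversary's vertex is a state with interval $[0,1]$ on each outgoing edge. Theorem 2 thus also gives a polynomial-time version of the reduction of [7].

### 4.3 RABIN OBJECTIVES

To implement the searches, we use three published results.

**Fact 3.**

*(a) A threshold function with nonnegative rational weights has an explicit monotone circuit of polynomial size, constructible in polynomial time [15].*

*(b) Almost-sure winning in an explicit turn-based stochastic game with $k$ Rabin pairs reduces in polynomial time to a non-stochastic Rabin game with $k+1$ pairs [11].*

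*(c) A non-stochastic Rabin game of size $N$ with $k$ pairs can be solved in time $(k!)^{1+o(1)}N^{O(1)}$ [16].*

**Corollary 1.** *For a rational BMDP with $k$ Rabin pairs, the exact values and an optimal memoryless policy can be computed in time $(k!)^{1+o(1)}L^{O(1)}$.*

*Proof.* By Theorem 2, it suffices to perform one search in a BMDP within this bound.

Consider a state-action pair with bound vectors $l\le u$. If $\sum_t l(t)=1$, it has a single distribution and becomes a chance vertex. Otherwise, let $U=\{u>0\}$. A set $R\subseteq U$ is the support of a feasible distribution exactly when
$$\{l>0\}\subseteq R\quad\text{and}\quad\sum_{t\in R}u(t)\ge1.\tag{2}$$
Necessity is clear. For sufficiency, take $l+\theta(u-l)$ on $R$, with $\theta\in(0,1]$ chosen to give mass one.

By Fact 3(a), condition (2) has a polynomial-size monotone circuit with inputs indexed by $U$. Replace the state-action pair by the following gadget. With probability $1/2$, the adversary picks any state of $U$. Otherwise the play descends the circuit from its output. The adversary resolves OR gates, chance resolves AND gates uniformly, and input $t$ leads to state $t$. Gadget vertices belong to no Rabin set.

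By induction on the circuit, the support of every exit distribution satisfies (2). Conversely, if $R$ satisfies (2), the adversary obtains support exactly $R$ by keeping to gates that are true on $R$ and spreading its free choice over $R$. The gadget therefore has the same family of supports as the polytope.

A memoryless policy wins almost surely exactly when no rejecting end component is reachable under it. This depends only on the families of supports. By Fact 1, the constructed game thus has the same winning states in $Q$ as the BMDP, and Fact 3(b) and (c) compute them.

To extract a policy, process the states in turn and fix at each an action that preserves the winning set. Fact 1 guarantees that one exists, and only polynomially many further games are solved. ∎

Under the Exponential Time Hypothesis, even non-stochastic Rabin games cannot be solved in time $2^{o(k\log k)}L^{O(1)}$ [17].

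## 5. NUMBER OF COMPONENT SEARCHES

### 5.1 UPPER BOUND

The bound on the number of searches in Theorem 2 grows with the precision of the data. The maximum principle removes this dependence. Call a vector $c\ne x$ *compatible* with $W(x)$ if the conclusion of Theorem 1(a) holds with $c$ in place of $v$.

**Algorithm 2: Synthesis with Few Searches**

1. Let $C$ be the set $\mathcal C$ of Lemma 2.
2. While $C\neq\emptyset$:
   - choose $x\in[0,1]^Q$ minimizing $F(x)=\sum_{c\in C}\|c-x\|$;
   - compute $W(x)$ by one search;
   - keep in $C$ only the compatible vectors $c\ne x$.
3. Return the greatest queried $x$ with $W(x)=Q$, together with the policy from that search if the objective is Rabin.

**Theorem 3.** *For every polytopic MDP and every prefix-independent Borel objective, Algorithm 2 solves Problem 1 with at most $1+\sum_q\log_2(2+d(q))$ searches. For a BMDP with arbitrary real transition bounds, it uses at most*
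$$1+\log_2 n!+\sum_q\log_2\big(2+|A(q)|\big)$$
*searches.*

*Proof.* Clipping to $[0,1]^Q$ does not increase $F$, so $x$ minimizes $F$ over all of $\mathbb R^Q$. Let $\sigma$ equal $1$ on $W(x)$ and $-1$ elsewhere.

If $c$ is compatible, then $\sigma$ has the sign of $c-x$ at every coordinate attaining $\|c-x\|$. For small $\tau>0$, replacing $x$ by $x+\tau\sigma$ therefore decreases $\|c-x\|$ by exactly $\tau$. Every other term of $F$ increases by at most $\tau$. By minimality, at most half of $C$ is compatible. The loop thus ends after at most $1+\log_2|\mathcal C|$ searches, and Lemma 2 gives both bounds.

By Theorem 1(a), $v$ leaves $C$ only in a round with $x=v$. Hence $v$ is queried, and Step 3 is correct by Theorem 1(b) and (c). ∎

Algorithm 2 enumerates $\mathcal C$, so its running time is exponential in general.

### 5.2 LOWER BOUND

A *black-box algorithm* is given $\mathcal B$, may search arbitrary restrictions of $\mathcal B$, and has no other access to $\Omega$. It must be correct whichever valid policies the searches return.

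**Theorem 4.** *For infinitely many $n$, there is an $n$-state BMDP with $d(q)\le2$ for all $q$, and a family of Rabin objectives on it with $n^{O(1)}$ pairs each, such that every deterministic black-box algorithm needs $\Omega(n/\log n)$ searches in the worst case. This holds both for computing $v$ and for computing a policy that is optimal from all states.*

On these instances, Theorem 3 gives an upper bound of $2n+1$.

The construction encodes a shift register with hidden feedback. Fix $K\ge2$, let $m=2\lceil\log_2(8K^2)\rceil$, and let $G_1,\dots,G_K:\{0,1\}^m\to\{0,1\}$ be arbitrary tables.

For $1-m\le j\le0$, create absorbing states $o_j^0$ and $o_j^1$. For $1\le j\le K$, let
$$O_j=\{o_{j-i}^\beta:\ 1\le i\le m,\ \beta\in\{0,1\}\},$$
and create a *stage* with the following states.

- State $o_j^0$ moves uniformly to $O_j$.
- For $1\le i\le m$ and $\beta\in\{0,1\}$, the *exit* $e_{j,i}^\beta$ moves to $o_{j-i}^\beta$ with probability $\frac3{4m}$, to $o_{j-i}^{1-\beta}$ with probability $\frac1{4m}$, and to each other state of $O_j$ with probability $\frac1{2m}$.
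- For $1\le l\le2m$, state $c_{j,l}$ has two actions $\beta\in\{0,1\}$, leading to $d_{j,l}^\beta$. We also write $o_j^1$ for $c_{j,1}$.
- State $d_{j,l}^\beta$ has transitions with interval $[0,1]$ to $c_{j,l+1}$ and to $e_{j,\lceil l/2\rceil}^\beta$, where $c_{j,2m+1}=c_{j,1}$.
- State $t_j$ has two actions, leading to $o_j^0$ and to $o_j^1$.

This BMDP does not depend on the tables. It has $n=2m+K(8m+2)=\Theta(K\log K)$ states.

A memoryless policy selects a word $w\in\{0,1\}^{2m}$ in stage $j$, and hence a ring through the states $c_{j,l}$ and $d_{j,l}^{w_l}$. Call $w$ *doubled* if $w_{2i-1}=w_{2i}$ for all $i$. Its *address* is then $(w_2,w_4,\dots,w_{2m})$. Call $w$ *accepted* if it is not doubled, or if $G_j$ equals $1$ at its address.

For each stage $j$ and each accepted $w$, include the Rabin pair
$$E=\{d_{j,l}^{1-w_l}:1\le l\le2m\},\qquad F=\{c_{j,1}\}.$$
Include also the pair $(\emptyset,\{o_j^0:j\le0\})$. There are at most $K4^m+1=n^{O(1)}$ pairs. Circling the ring of $w$ forever is winning exactly when $w$ is accepted.

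**Lemma 5.**

*(a) For every $j$, $v(o_j^0)\ne v(o_j^1)$. If $b_j$ is the superscript of the state with the larger value, then $b_j=0$ for $j\le0$ and $b_j=G_j(b_{j-1},\dots,b_{j-m})$ for $j\ge1$.*

*(b) For every restriction there are addresses $\gamma_1,\dots,\gamma_K$, independent of the tables, such that a valid answer to the search is determined by $G_1(\gamma_1),\dots,G_K(\gamma_K)$.*

The proof is given in the Appendix.

*Proof of Theorem 4.* By Lemma 5(b), we may regard a search as reading one entry of each table. We answer any sequence of fewer than $K/10$ searches so that some $b_j$ remains undetermined.

Call $(j,(b_{j-1},\dots,b_{j-m}))$ the *true entry* of stage $j$. We maintain a front $f$, initially $0$, such that $b_1,\dots,b_f$ and the true entries of stages $1,\dots,f$ have been fixed.

For an entry $e=(j,\gamma)$ with $j>f$, put $h=j-f-1$. Let $\pi(e)$ be the probability that $e$ is the true entry when $b_{f+1},b_{f+2},\dots$ are independent fair bits. Then $\pi(e)\le2^{-\min(h,m)}$. Give $e$ the weight
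$$\rho(e)=2^{\min(h,m)/2}\,\pi(e)\le2^{-\min(h,m)/2}.$$
The invariant is that the entries already read beyond the front have total weight at most $1/2$.

The entries beyond the front requested by a new search weigh at most
$$\sum_{h\ge0}2^{-h/2}+K2^{-m/2}\le 7/2.$$
So old and new entries together weigh at most $4$.

Draw $b_{f+1},\dots,b_{f+10}$ uniformly and advance the front by ten. Say that a *conflict* occurs if the true entry of one of these ten stages was read in an earlier search. Since $\pi\le\rho$, a conflict has probability at most $1/2$.

For an entry still beyond the front, the expectation of the new $\pi(e)$ is the old $\pi(e)$. If $h\le m$, its expected new weight is therefore $\rho(e)/32$. If $h>m$, it is at most $2^{-m/2}$. At most $K^2$ entries are ever read, so the expected new total weight is at most
$$\frac4{32}+K^22^{-m/2}\le\frac14 .$$

Hence some choice of the ten bits has no conflict and total weight at most $1/2$. Fix that choice and set the ten true entries accordingly. Set every other requested entry that is still unset to $0$, and answer the search. Earlier answers remain valid, and the invariant is restored.

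After fewer than $K/10$ searches, we have $f<K$. The true entry of stage $f+1$ has weight $1$, so it has not been read. Both of its values are consistent with all answers. By Lemma 5(a), they give different value vectors and different unique optimal actions at $t_{f+1}$. Thus at least $K/10=\Omega(n/\log n)$ searches are needed. ∎

## 6. CASE STUDY

We return to Example 1 and list the states as $(q_0,q_1,q_2,\top,\bot)$. Every vector
$$x_\theta=(\theta,\theta,1-\epsilon,1,0),\qquad\epsilon<\theta\le1-\epsilon,$$
satisfies $Bx_\theta=x_\theta$, so the Bellman equation cannot distinguish between them.

The restriction $\mathcal B_{x_\theta}$ declares $\bot$ winning and retains only $\alpha$ at $q_0$. Every play in it is won, so one search certifies $v\ge x_\theta$. At $\theta=1-\epsilon$, that search returns the optimal action $\alpha$.

Now change the objective to ending in $\top$. The restriction is the same, but the adversary wins by looping at $q_1$, and the search returns $\{q_2,\top,\bot\}$. The value is $(\epsilon,0,1-\epsilon,1,0)$. The vector $x_\theta$ overestimates it most at $q_1$, which the search excludes, as Theorem 1(a) requires.

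## 7. CONCLUSION

Optimal ω-regular synthesis in finite rational BMDPs reduces in polynomial time to qualitative searches, with no assumption on which transitions can vanish. In the deterministic black-box model, the number of searches required is linear in the number of states up to logarithmic factors.

The polynomial running time and the near-linear search count are attained by different algorithms, and we do not know whether one algorithm can attain both. Our results concern a fixed abstraction with finitely many actions. They do not address continuous input sets or the convergence of partition refinement.

## Appendix: Proof of Lemma 5

**(a)** For $j\le0$, the two values are $1$ and $0$. Let $j\ge1$, assume the claim for smaller indices, and put $\theta=v(o_j^0)$. Then
$$v(e_{j,i}^\beta)=\theta+\frac{v(o_{j-i}^\beta)-v(o_{j-i}^{1-\beta})}{4m}.$$
This exceeds $\theta$ if $\beta=b_{j-i}$, and is below $\theta$ otherwise. In particular, $\theta>0$.

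By Fact 1, it suffices to consider memoryless policies. From $o_j^1$, a word that is not accepted guarantees $0$, since the adversary can remain on its ring. An accepted word, followed by optimal play in earlier stages, guarantees the least value among the exits of its ring.

That least value exceeds $\theta$ for the doubled word with address $(b_{j-1},\dots,b_{j-m})$. It is below $\theta$ for every other word. Hence $v(o_j^1)>\theta$ if $G_j(b_{j-1},\dots,b_{j-m})=1$, and $v(o_j^1)<\theta$ otherwise.

**(b)** Fix a restriction. No transition leads to a later stage, so we can construct the winning set and a winning policy stage by stage.

In stage $j$, let $s=1$ if all states of $O_j$ are winning, and $s=0$ otherwise. The exits and $o_j^0$ each have a single distribution, with support $O_j$. Each of them is therefore either declared, or winning exactly when $s=1$.

Call $w$ *critical for $s$* if the following hold for every $l$:

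1. The states $c_{j,l}$ and $d_{j,l}^{w_l}$ are undeclared, and action $w_l$ is retained.
2. The point mass on $c_{j,l+1}$ is retained at $d_{j,l}^{w_l}$.
3. Either that point mass is the only retained distribution, or the exit of $d_{j,l}^{w_l}$ is winning given $s$.

These conditions concern one letter at a time. The critical words thus form a product set $C(s)$, determined by the restriction and $s$, and $C(0)\subseteq C(1)$.

For an available word that is not critical, the set of states from which it wins almost surely does not depend on $G_j$. If condition 1 or 2 fails, circling its ring forever has probability zero, because the retained polytopes are closed. If only condition 3 fails, any state that can reach the ring can also reach a non-winning exit, so the word does not win almost surely from that state in any case.

Suppose $|C(s)|\ge2$. Being a product set, $C(s)$ contains two words that differ in exactly one position. One of them is not doubled, and is therefore accepted whatever $G_j$ is. Select the first critical word that is not doubled. It wins from every $c_{j,l}$, and hence from every winning state of the stage other than $t_j$. The answer on these states is independent of $G_j$.

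Suppose $|C(s)|\le1$. Then the set won by each available word depends on $G_j$ only through the acceptance of the sole critical word, if there is one. Select the first word that wins from all winning states of the stage other than $t_j$. Such a word exists by Fact 1.

In both cases, the status of $t_j$ and a winning action there, if one exists, are determined by the restriction and the statuses of $o_j^0$ and $o_j^1$.

Finally, since $C(0)\subseteq C(1)$, at most one word is the sole critical word for some $s\in\{0,1\}$. Let $\gamma_j$ be its address if this word exists and is doubled, and choose $\gamma_j$ arbitrarily otherwise. This address depends only on the restriction. The answer in stage $j$ is determined by the answers in earlier stages and by $G_j(\gamma_j)$, which proves the claim by induction. ∎
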